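# A Sharp Cramér–Wold Theorem for Kernel Quantile Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel quantile discrepancies (KQDs) compare two distributions through the quantiles of random functions from a reproducing kernel Hilbert space. They are known to be metrics, but it has not been known whether the kernel makes slicing quantitatively stronger. We show that it does, and determine by how much.

For distributions on a ball in $\mathbb R^d$, $d\ge3$, at 1-Wasserstein distance $\varepsilon$, the smallest possible expected KQD of order $p$ is
$$\varepsilon^{\min\{(d+1)/2,\;2+d/p\}+o(1)},$$
where bounded densities are assumed if $p<2$. The exponent is below the optimal exponent for linear slices at every $p$, and is at most 3 once $p\ge d$. For bounded densities and $p=1$, the same exponent is attained with $O(\varepsilon^{-2})$ random slices, whereas linear slicing needs about $\varepsilon^{-(d-1)}$ slices for any polynomial guarantee. We also show that the conjectured $N^{-1/2}$ estimation rate for KQDs is false in general, and give conditions under which it holds.

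## 1 Introduction

Distributions on the real line can be compared by sorting. Sliced distances bring this to higher dimensions by pushing both distributions forward through random real-valued functions. The sliced Wasserstein distance $\mathrm{SW}_p$ uses linear functions. The *kernel quantile discrepancies* of Naslidnyk et al. (2025) and Naslidnyk (2026) use random elements of a reproducing kernel Hilbert space (RKHS).

These works prove a Cramér–Wold theorem: kernel quantiles determine the distribution. Their experiments also show KQDs with few slices outperforming linear slicing and fast estimators of the maximum mean discrepancy (MMD). Injectivity cannot explain this, since $\mathrm{SW}_p$ and the Gaussian MMD are metrics too. The question left open is quantitative: **how large must a KQD be when two distributions are far apart, and how many slices does it take to notice?**

### 1.1 Challenges and contributions

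**Challenge 1: Resolution.** Linear slicing loses much of the Wasserstein distance $W_1$. Theorems 1 and 2 find the optimal exponent for kernel slices. It undergoes a phase transition at $p=2d/(d-3)$, beyond which the extreme quantiles dominate.

**Challenge 2: Computation.** The usual Monte Carlo bound for $L$ slices is an additive error $L^{-1/2}$. To detect a signal of size $\varepsilon^{(d+1)/2}$, it asks for $\varepsilon^{-(d+1)}$ slices. Theorem 3 shows that $O(\varepsilon^{-2})$ suffice.

**Challenge 3: Estimation.** Naslidnyk (2026, Conjecture 1) conjectures that KQDs of order $p>1$ can be estimated at rate $N^{-1/2}$ when densities are bounded away from zero. Corollary 2 disproves this.

The table gives the smallest value of each discrepancy when $W_1=\varepsilon$, up to an arbitrarily small change in the exponent.

| | $p=1$, bounded densities | $p=2$ | $p\ge d$ | Slices needed ($p=1$, bounded densities) |
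|---|---|---|---|---|
| Linear slices | $\varepsilon^{d}$ | $\varepsilon^{(d+2)/2}$ | $\varepsilon^{(d+2)/2}$ | at least $\varepsilon^{-(d-1)}$ |
| Kernel slices | $\varepsilon^{(d+1)/2}$ | $\varepsilon^{(d+1)/2}$ | at least $\varepsilon^{3}$ | at most $\varepsilon^{-2}$ |

### 1.2 Related work

**Linear slices.** Improving on Bonnotte (2013), Carlier et al. (2025) proved the optimal bound $\mathrm{SW}_1\gtrsim W_1^d$. For the max-sliced distance, Bobkov and Götze (2024) obtained the exponent $(d+2)/2$, and Niles-Weed and Shkrob (2026) showed that it is optimal. Zighem (2026, Remark 3.6) settled all orders: the best exponent $s$ in $\mathrm{SW}_p\gtrsim W_1^s$ is $2+(d-2)/\min\{p,2\}$. These are the closest earlier results. From Carlier et al. and Zighem we take the strategy of writing a test function as an average of functions of one slice.

**Nonlinear slices and kernel means.** Nonlinear slicing was studied by Kolouri et al. (2019), and its kernel max-sliced form by Wang et al. (2022). We know of no earlier proof that it improves on the linear exponents. An MMD with a Gaussian kernel admits no Hölder lower bound by $W_1$ (Vayer and Gribonval, 2023). Rough kernels such as that of the energy distance do admit one (Modeste and Dombry, 2024).

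**Techniques.** The exponent $(d+1)/2$ is familiar from $L^2$ discrepancy theory, and our sharpness example adapts its jittered sampling construction (Beck and Chen, 1987). For $p<2$ we rely on the local smoothing theorem for the wave equation of Guth et al. (2020), in the form given by Gao et al. (2023).

## 2 Preliminaries: Quantiles and Gaussian Slices

Let $d\ge3$ and let $B$ be the closed unit ball of $\mathbb R^d$. Write $\mathcal P$ for the probability measures on $B$, and $\mathcal P_A$ for those with density at most $A$, where $A\ge2/|B|$ is fixed.

Let $\mathcal H$ be the RKHS of a kernel $k$ on $\mathbb R^d$, assumed separable. Draw $f\sim\mathcal N(0,\Sigma)$ in $\mathcal H$ and set $u=f/\|f\|_{\mathcal H}$. With uniform weights on the quantile levels, the Gaussian expected KQD and its approximation by $L$ independent slices are
$$\mathrm{KQD}_p^p(P,Q)=\mathbb E\,W_p^p(u\#P,u\#Q),\qquad \mathrm{KQD}_{p,L}^p(P,Q)=\frac1L\sum_{l=1}^LW_p^p(u_l\#P,u_l\#Q).$$
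We make two assumptions throughout.

**Assumption A1.** Restriction to $2B$ maps $\mathcal H$ boundedly into $C^4(2B)$.

**Assumption A2.** There is a positive $m\in C^4(2B)$ such that, for every polynomial $q$ of degree at most two, $mq$ is the restriction of an element of $\Sigma^{1/2}\mathcal H$.

A2 asks the slices to be curved, and it fails for the linear kernel. To verify it, take the covariance used by Naslidnyk (2026), $\Sigma g=\int k(\cdot,z)g(z)\,\xi(\mathrm dz)$, where $\xi$ has a density bounded below on $3B$ and $\int k(z,z)\,\xi(\mathrm dz)<\infty$. Then $\Sigma^{1/2}\mathcal H$ is the range of the adjoint of the inclusion $\mathcal H\to L^2(\xi)$. It therefore contains $\int k(\cdot,z)\phi(z)\,\mathrm dz$ for every bounded $\phi$ supported in $3B$. Both assumptions hold in the following cases.

- **Gaussian kernel** with lengthscale $l$. Take $\phi=e^{|z|^2/2l^2}\partial^\alpha b$ for a bump function $b\ge0$. The integral equals $(-x/l^2)^\alpha m(x)$, with $m(x)=e^{-|x|^2/2l^2}\int e^{x\cdot z/l^2}b(z)\,\mathrm dz$.
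- **Matérn kernel** of order $\nu>4$, with $\nu+d/2$ an integer. Take $m=1$, and obtain $\phi$ by applying $(2\nu/l^2-\Delta)^{\nu+d/2}$ to a cut-off of $q$.
- **Polynomial kernel** $(1+x^\top y)^j$, $j\ge2$. Here $\Sigma$ is invertible, and $m=1$.

We write $a\lesssim b$ for $a\le Cb$. Unless stated otherwise, constants depend only on $d,p,k,\Sigma$, and on $A$ and $\eta$ where these appear. Finally, set
$$\kappa=\frac{d+1}2,\qquad \kappa_p=\min\Big\{\kappa,\;2+\frac dp\Big\}.$$

## 3 Theoretical Guarantees

### 3.1 Resolution

Our main result bounds the KQD from below.

**Theorem 1 (Quantitative Cramér–Wold Theorem in RKHS).** *Let $P,Q\in\mathcal P$ and $\eta>0$.*

1. *If $p\ge2$, then $\mathrm{KQD}_p(P,Q)\gtrsim W_1(P,Q)^{\kappa_p}$.*
2. *If $1\le p<2$ and $P,Q\in\mathcal P_A$, then $\mathrm{KQD}_p(P,Q)\gtrsim W_1(P,Q)^{\kappa_p+\eta}$.*
3. *Without any density assumption, $\mathrm{KQD}_1(P,Q)\gtrsim W_1(P,Q)^{2(d+1)/3+\eta}$.*

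The proof is in Sections A.1–A.5. Since $2(d+1)/3<d$, kernel slices beat linear ones at $p=1$ even for singular measures. Since $\kappa<(d+2)/2$, the average kernel slice at $p=2$ has a better guarantee than the best linear slice. All three bounds pass to the kernel max-sliced distance, which dominates $\mathrm{KQD}_p$.

The exponent $2+d/p$ has no linear counterpart. A curved slice can attain its maximum at any point of the ball, and its top quantiles then measure the mass near that point. Large $p$ gives these quantiles enough weight to dominate.

The next result, proved in Section A.6, shows that $\kappa_p$ is optimal.

**Theorem 2 (Sharpness).** *For every $p\in[1,\infty)$ and all small $\varepsilon$, there are $P,Q\in\mathcal P_A$ with $W_1(P,Q)\ge\varepsilon$ and $\mathrm{KQD}_p(P,Q)\lesssim\varepsilon^{\kappa_p}$. At $p=2d/(d-3)$, the bound carries an extra factor $\log^{1/p}(1/\varepsilon)$.*

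### 3.2 Number of slices

A large average is of little use if it comes from rare slices. For kernel slices this effect is limited.

**Theorem 3 (Few Slices Suffice).** *Let $P,Q\in\mathcal P_A$ satisfy $W_1(P,Q)\ge\varepsilon$, and let $\eta>0$, $\delta\in(0,1)$. If $L\ge C\varepsilon^{-2}\log(1/\delta)$, then with probability at least $1-\delta$, for all $p\ge1$,*
$$\mathrm{KQD}_{p,L}(P,Q)\gtrsim\varepsilon^{\kappa+\eta}.$$

The proof is in Section A.5. The following examples, proved in Section A.7, show what can happen with fewer slices.

**Proposition 1 (Too Few Slices).** *Fix $j\ge1$ and $\eta>0$. In each case below, for all small $\varepsilon$ there are $P,Q\in\mathcal P_A$ with $W_1(P,Q)\asymp\varepsilon$, such that $W_1(u\#P,u\#Q)\le\varepsilon^j$ outside an event of probability*

1. *$O(\varepsilon^{d-1-\eta})$, if $u$ is a uniformly random linear slice;*
2. *$O(\varepsilon^{(d-1)/(d+3)})$, if $u$ is drawn as in Section 2 with the Gaussian kernel.*

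Part 1 uses a standard plane wave, as in Zighem (2026). Part 2 shows that, for the Gaussian kernel, a logarithmic number of slices gives no uniform polynomial guarantee.

## 4 Consequences for Testing and Estimation

Let $P_N,Q_N$ be the empirical measures of independent samples of size $N$ from $P$ and $Q$. Both results below are proved in Section A.8.

**Corollary 1 (Two-Sample Testing).** *Consider the test that rejects when $\mathrm{KQD}_{1,L}(P_N,Q_N)>C_0\sqrt{\log(2/\delta)/N}$. For a suitable $C_0$, it has level $\delta$. It has power at least $1-\delta$ against every $P,Q\in\mathcal P_A$ with $W_1(P,Q)\ge\varepsilon$, provided*
$$N\ge C\varepsilon^{-(d+1)-\eta}\log(2/\delta),\qquad L\ge C\varepsilon^{-2}\log(2/\delta).$$

For fixed $\delta$, the test thus needs only $O(N^{1+2/(d+1)}\log N)$ comparisons and slice evaluations. With the quadratic kernel, each evaluation costs $O(d^2)$. No parameter of the kernel is tuned to $\varepsilon$. We do not claim that this sample size is minimax.

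We now turn to Conjecture 1 of Naslidnyk (2026). In our setting it asserts that, for $p>1$ and densities bounded away from zero,
$$\mathbb E\big|\mathrm{KQD}_{p,L}(P_N,Q_N)-\mathrm{KQD}_p(P,Q)\big|=O(L^{-1/2}+N^{-1/2}).\tag{1}$$

**Corollary 2 (Estimation Rate).**

1. *If $1/p+2/d<1/2$, then (1) fails for every $P=Q\in\mathcal P_A$. Indeed, $\mathbb E\,\mathrm{KQD}_p(P_N,Q_N)\gtrsim N^{-1/p-2/d}$.*
2. *If $1/p+1/d>1/2$, and in particular if $p=2$, then (1) holds whenever both densities are bounded above and away from zero on $B$. The constant may depend on $P$ and $Q$.*

The conjecture therefore fails for the uniform distribution when, for example, $d=6$ and $p=7$. At large $p$ the KQD controls $W_1$ well enough to inherit its slow convergence.

## 5 Conclusion

Curvature of the slices improves the resolution of a sliced distance and, for $d\ge4$, reduces the number of slices it needs. The quadratic kernel already gives the full gain in the resolution exponent. The order $p$ trades resolution against ease of estimation.

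Several questions remain. For $p<2$ and unbounded densities, we only place the optimal exponent between $(d+1)/2$ and $2(d+1)/3$. For the Gaussian kernel, the exponent in the number of slices lies between $(d-1)/(d+3)$ and 2. Our constants depend on $d$, and we have not tracked them. Lastly, we draw slices from the exact Gaussian measure, so its approximation by a few landmark points is not covered.

## A Proofs of Theoretical Results

In Sections A.1–A.5, $\mu=P-Q$ and $\varepsilon=W_1(P,Q)\in(0,2]$. We first select one frequency at which $\mu$ is large, and then detect it in three different ways.

### A.1 Auxiliary results

By A2, there are $e_j\in\Sigma^{1/2}\mathcal H$ that restrict to $m$ times the monomials of degree at most two. For small $\sigma>0$, the operator $\Sigma-\sigma^2\sum_je_j\otimes e_j$ is positive semidefinite. We may therefore write
$$f=w+mq\ \text{ on }2B,\qquad \|f\|_{\mathcal H}\lesssim\|w\|_{\mathcal H}+|q|.\tag{2}$$
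Here $w$ is Gaussian, $q$ is an independent quadratic polynomial with i.i.d. $\mathcal N(0,\sigma^2)$ coefficients, and $|q|$ is the norm of its coefficient vector. Fix $K$ with $\Pr(\|w\|_{\mathcal H}\le K)\ge1/2$.

**Lemma 1.** *The matrix $G_0(x,y)=\operatorname{Cov}\big(\int_0^1\nabla f(y+r(x-y))\,\mathrm dr\big)$ is $C^2$ and uniformly positive definite on $2B\times2B$. For $x\in B$, $j\le d$ and $a>0$,*
$$\Pr\big(|(\partial_1u,\dots,\partial_ju)(x)|\le a\big)\lesssim a^j.\tag{3}$$

*Proof.* Smoothness follows from A1. For positivity, (2) and compactness reduce the claim to finding, for each unit vector $e$, a quadratic $q_0$ with $\int_0^1e\cdot\nabla(mq_0)(y+r(x-y))\,\mathrm dr\ne0$. If $x\neq y$ and $e$ is parallel to $x-y$, take $q_0(x)=1$ and $q_0(y)=0$. Otherwise take $q_0$ affine, zero on the segment, with $e\cdot\nabla q_0=1$.

The vector $Z=(\partial_if(x))_{i\le j}$ thus has a uniformly bounded density. Gaussian regression gives $\|f\|_{\mathcal H}\le\|f^\perp\|_{\mathcal H}+C|Z|$, with $f^\perp$ independent of $Z$. For small $a$, the event in (3) implies $|Z|\le2a\|f^\perp\|_{\mathcal H}$. This has probability $\lesssim a^j\,\mathbb E\|f^\perp\|^j_{\mathcal H}\lesssim a^j$. ∎

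Let $\Delta_\rho$, $\rho\in\{1,2,4,\dots\}$, be a smooth Littlewood–Paley decomposition with real even kernels, where $\Delta_1$ is the low-frequency part. Set
$$\eta_0=\frac1{2d+2},\qquad\theta=1+\frac{\eta_0}2 .$$

**Lemma 2 (Dominant frequency).** *There is a dyadic $\lambda$ such that $n=\|\Delta_\lambda\mu\|_{L^1}$ satisfies*
$$(\lambda\varepsilon)^\theta\lesssim n\lesssim1,\tag{4}$$
*and such that, for all $M\ge1$ and $g\in C_b^2(\mathbb R^d)$,*
$$\Big|\int g\,\mathrm d\mu\Big|\lesssim n\big(M^\theta\|g\|_\infty+M^{\theta-2}\lambda^{-2}\|\nabla^2g\|_\infty\big).\tag{5}$$
*In particular, $\lambda\lesssim1/\varepsilon$, and $n\lambda^{-s}\gtrsim\varepsilon^s$ for each fixed $s\ge\theta$.*

*Proof.* Put $n_\rho=\|\Delta_\rho\mu\|_{L^1}\lesssim1$. Let $\lambda$ maximise $\rho^{-\theta}n_\rho$, and call the maximum $b$. The standard Littlewood–Paley bounds give
$$\Big|\int\Delta_\rho g\,\mathrm d\mu\Big|\lesssim n_\rho\,\rho^{-j}\|\nabla^jg\|_\infty$$
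for $j=0$, and also for $j=1,2$ when $\rho\ge2$. By Kantorovich duality and $\theta>1$,
$$\varepsilon\lesssim\sum_\rho\rho^{-1}\min\{1,b\rho^\theta\}\lesssim b^{1/\theta}.$$
This proves (4). For (5), insert $n_\rho\le n(\rho/\lambda)^\theta$, use $j=0$ for $\rho\le M\lambda$ and $j=2$ otherwise, and sum. ∎

We keep this $\lambda$ and $n$ from now on. The next lemma uses the second-order accuracy of symmetric kernels, as in Coifman and Lafon (2006).

**Lemma 3.** *Let $\Psi\ge0$ be a nonzero $C^2$ function on $[0,\infty)$ that decays exponentially together with its two derivatives. Let $G$ be a uniformly positive definite $C^2$ matrix field on $2B\times2B$. Then there are $\rho\asymp\lambda$ and a real function $h$ on $2B$ with $|h|\lesssim1$ such that*
$$\rho^d\iint\Psi\big(\rho^2(x-y)^\top G(x,y)(x-y)\big)h(y)\,\mathrm dy\,\mu(\mathrm dx)\ge n/2.\tag{6}$$
*The constants depend on $G$ only through its $C^2$ norm and its lower bound.*

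*Proof.* Let $h_0$ be $\Delta_\lambda(\operatorname{sign}\Delta_\lambda\mu)$ times a smooth cut-off that equals 1 on $B$ and is supported in $\frac32B$. Then $\int h_0\,\mathrm d\mu=n$ and $\|\nabla^jh_0\|_\infty\lesssim\lambda^j$.

Extend $G$ to $\mathbb R^d\times\mathbb R^d$ by composing each argument with a smooth map $\mathbb R^d\to2B$ that fixes $\frac32B$ and has bounded derivatives. Define
$$h(x)=\frac{h_0(x)}{\int\Psi(z^\top G(x,x)z)\,\mathrm dz},\qquad J(x,r)=\int\Psi\big(z^\top G(x,x+rz)z\big)h(x+rz)\,\mathrm dz.$$
Then $J(\cdot,0)=h_0$, and the left side of (6) is $\int J(x,1/\rho)\,\mu(\mathrm dx)$. All second derivatives of $J$ are $O(\lambda^2)$. The substitution $z\mapsto-z$ shows that $J$ is even in $r$.

Take $\rho=M\lambda$ and $g=h_0-J(\cdot,1/\rho)$. It follows that $\|g\|_\infty\lesssim M^{-2}$ and $\|\nabla^2g\|_\infty\lesssim\lambda^2$. By (5), $|\int g\,\mathrm d\mu|\lesssim M^{\theta-2}n$, which is at most $n/2$ for a large constant $M$. ∎

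### A.2 The case $p=2$

**Proposition 2.** $n\lesssim\lambda^\kappa\,\mathrm{KQD}_2(P,Q)$.

*Proof.* Apply Lemma 3 with $G=G_0$ and $\Psi(r)=\int_1^2e^{-\tau^2r/2}\,\mathrm d\tau$. Define the random function
$$\varphi(t)=\rho^d\int_{2B}\int_1^2e^{i\rho\tau(t-f(y))}h(y)\,\mathrm d\tau\,\mathrm dy.$$
Since $\operatorname{Var}(f(x)-f(y))=(x-y)^\top G_0(x,y)(x-y)$, inequality (6) reads $\mathbb E\int\varphi(f(x))\,\mu(\mathrm dx)\ge n/2$.

Put $\varphi^*(t)=\rho|\varphi(t)|+\sup_{|r|\le1/\rho}|\varphi'(t+r)|$. Treating the cases $|a-b|\le1/\rho$ and $|a-b|>1/\rho$ separately gives
$$|\varphi(a)-\varphi(b)|\le|a-b|\,\big(\varphi^*(a)+\varphi^*(b)\big).$$
Integrate against an optimal coupling of $f\#P$ and $f\#Q$, and apply Cauchy–Schwarz twice. This yields
$$n\lesssim\mathrm{KQD}_2(P,Q)\,\sup_{x\in B}\Big(\mathbb E\big[\|f\|^2_{\mathcal H}\,\varphi^*(f(x))^2\big]\Big)^{1/2}.\tag{7}$$

Fix $x\in B$. For $\tau,\tau'\in[1,2]$ and $y,y'\in2B$, define $\ell\in\mathcal H$ by
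$$\langle\ell,f\rangle=\tau\big(f(y)-f(x)\big)-\tau'\big(f(y')-f(x)\big),$$
and let $v=\langle\Sigma\ell,\ell\rangle$ be its variance. Differentiating the Gaussian characteristic functional gives
$$\big|\mathbb E\big[\|f\|_{\mathcal H}^2e^{-i\rho\langle\ell,f\rangle}\big]\big|=\big|\operatorname{tr}\Sigma-\rho^2\|\Sigma\ell\|_{\mathcal H}^2\big|\,e^{-\rho^2v/2}\lesssim e^{-\rho^2v/4}.$$
Expanding the square, we obtain for $j\le2$ and all real $r$,
$$\mathbb E\big[\|f\|^2_{\mathcal H}|\varphi^{(j)}(f(x)+r)|^2\big]\lesssim\rho^{2d+2j}\int e^{-\rho^2v/4}\,\mathrm d\tau\,\mathrm d\tau'\,\mathrm dy\,\mathrm dy'.\tag{8}$$

We claim that $\{v\le\delta^2\}$ has measure $O(\delta^{d+1})$. Write $z=y-x$, $z'=y'-x$, $\alpha=\tau m(y)$ and $\alpha'=\tau'm(y')$. By (2), $v\gtrsim|\langle\ell,mq_0\rangle|^2$ for every quadratic $q_0$ with bounded coefficients. Take $q_0$ to be each coordinate of $\cdot-x$, and then $|\cdot-x|^2$. On $\{v\le\delta^2\}$ this gives
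$$|\alpha z-\alpha'z'|\lesssim\delta,\qquad\big|\alpha|z|^2-\alpha'|z'|^2\big|\lesssim\delta.$$
The first bound implies $\alpha'^2|z'|^2=\alpha^2|z|^2+O(\delta)$. Multiplying the second by $\alpha'$ then gives $|\alpha-\alpha'|\lesssim\delta/|z|^2$.

Thus, for fixed $(\tau,y)$, the number $\alpha'$ lies in an interval of length $O(\delta/|z|^2)$. Given $\alpha'$, the point $y'$ lies in a ball of radius $O(\delta)$. The map $(\tau',y')\mapsto(\alpha',y')$ has Jacobian $m(y')\asymp1$, and $|z|^{-2}$ is locally integrable because $d\ge3$. The claim follows.

The integral in (8) is therefore $O(\rho^{-d-1})$. By the one-dimensional Sobolev inequality,
$$\varphi^*(t)^2\lesssim\rho^2|\varphi(t)|^2+\rho\int_{|r|\le1/\rho}\big(|\varphi'|^2+\rho^{-2}|\varphi''|^2\big)(t+r)\,\mathrm dr.$$
So the expectation in (7) is $O(\rho^{d+1})$, as required. ∎

### A.3 Extreme quantiles

**Proposition 3.** *For every $p\ge1$, $\;n\lesssim\lambda^{2+d/p}\,\mathrm{KQD}_p(P,Q)$.*

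*Proof.* Fix $w$ with $\|w\|_{\mathcal H}\le K$. Let $y\in2B$, let $|c|\le1$, and let $H$ be a symmetric matrix of norm at most 1. For a large constant $\Lambda$, define
$$q_{y,c,H}(x)=c+a\cdot(x-y)-(x-y)^\top(\Lambda I+H)(x-y),\qquad a=-\frac{\nabla w(y)+c\nabla m(y)}{m(y)}.$$
Set $f_y=w+mq_{y,c,H}$. The function $g_y(x)=w(x)+m(x)(c+a\cdot(x-y))$ has zero gradient at $y$. Taylor's formula therefore gives $f_y(y)-f_y(x)=(x-y)^\top G(x,y)(x-y)$, where
$$G(x,y)=m(x)(\Lambda I+H)-\int_0^1(1-r)\nabla^2g_y(y+r(x-y))\,\mathrm dr.$$
Choose $\Lambda$ so that $G\succeq I$ for all $w,c,H$. By A1, the $C^2$ norm of $G$ is uniformly bounded.

Apply Lemma 3 with $\Psi$ supported in $[0,1]$, and set $\varphi_y(t)=\Psi(\rho^2(f_y(y)-t))$. This function is $O(\rho^2)$-Lipschitz, and $\varphi_y(f_y(x))=0$ unless $|x-y|\le1/\rho$. Hölder's inequality under an optimal coupling gives
$$\Big|\int\varphi_y\circ f_y\,\mathrm d\mu\Big|\lesssim\rho^2\,W_p(f_y\#P,f_y\#Q)\,\big[(P+Q)(B(y,1/\rho))\big]^{1-1/p}.$$
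Since $\int(P+Q)(B(y,1/\rho))\,\mathrm dy\lesssim\rho^{-d}$, inequality (6) and Hölder's inequality in $y$ give
$$n^p\lesssim\lambda^{2p+d}\int_{2B}W_p^p(f_y\#P,f_y\#Q)\,\mathrm dy.\tag{9}$$

It remains to compare these slices with the law of $f$. We show that $(y,c,H)\mapsto q_{y,c,H}$ has a Lipschitz inverse. Let $f_y$ and $\tilde f_{\tilde y}$ correspond to $q$ and $\tilde q$. Adding their quadratic growth inequalities gives
$$2|y-\tilde y|^2\le(f_y-\tilde f_{\tilde y})(y)-(f_y-\tilde f_{\tilde y})(\tilde y)\lesssim|q-\tilde q|\,|y-\tilde y|.$$
Moreover, $c=q(y)$, and $H$ is read off the Hessian of $q$.

The parameter space has the same dimension as the space of quadratics, and its image is bounded. Hence the law of $q$ in (2) dominates a constant multiple of the image of $\mathrm dy\,\mathrm dc\,\mathrm dH$. On that image, $\|f\|_{\mathcal H}\lesssim1$. Integrating (9) over $c$, $H$ and $w$ completes the proof. ∎

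### A.4 The case $p=1$

We use the following special case of Gao et al. (2023, Theorem 1.4), which extends Guth et al. (2020).

**Local smoothing theorem.** *Let $a(z,s,\omega)$ be a symbol of order $r$ in $\omega\in\mathbb R^2$, compactly supported in $(z,s)\in\mathbb R^2\times\mathbb R$. On its support, let $\phi(\omega)$ be smooth and homogeneous of degree one, with Hessian of rank one. Then, for every $\eta>0$, the operator*
$$g\mapsto\int e^{i(z\cdot\omega+s\phi(\omega))}a(z,s,\omega)\hat g(\omega)\,\mathrm d\omega$$
*is bounded from the Sobolev space $W^{r+\eta,4}(\mathbb R^2)$ to $L^4(\mathbb R^3)$.*

Write $z=(z',z_d)$ and $S=[1,2]^{d-1}$. For $s\in S$ and $\beta\in C_c^\infty(\mathbb R)$, define the paraboloid averages
$$\mathcal A_s^\beta g(z)=\int_{\mathbb R^{d-1}}g\Big(z'-x,\;z_d-\sum_{i<d}\frac{x_i^2}{2s_i}\Big)\prod_{i<d}\beta(x_i)\,\mathrm dx.$$
Each coordinate has its own curvature parameter, so the planar theorem suffices in every dimension.

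**Lemma 4.** *If $\rho\ge1$ and $\hat g$ is supported where $|\omega_d|\gtrsim\rho$, then $\|\mathcal A^\beta g\|_{L^4(\mathbb R^d\times S)}\lesssim\rho^{1-\kappa+\eta}\|g\|_{L^4}$.*

*Proof.* Consider first the planar operator. By stationary phase, its multiplier is $e^{is\omega_1^2/2\omega_2}a(s,\omega)$ plus a rapidly decaying term. Here $a$ is a symbol of order $-1/2$ supported where $|\omega_1|\lesssim|\omega_2|$. The function $\omega_1^2/2\omega_2$ has Hessian of rank one, so the theorem gives the bound $\rho^{-1/2+\eta}$ locally in $z$. The operator is a convolution with a compactly supported measure, so the local bounds sum to a global one.

In $\mathbb R^d$, $\mathcal A_s^\beta$ is a composition of $d-1$ planar operators, of which the $i$-th acts on $(z_i,z_d)$ with parameter $s_i$. Each preserves the Fourier support condition. Apply the planar bound to each in turn, with the other variables frozen, and rename $\eta$. Note that $(d-1)/2=\kappa-1$. ∎

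**Proposition 4.** *Let $X=W_1(u\#P,u\#Q)$ and $0<\eta\le\eta_0/4$. Then $\mathbb EX\gtrsim\varepsilon^{4(\kappa+\eta)/3}$. If $P,Q\in\mathcal P_A$, there is also a number $T>0$ with*
$$\mathbb E\min\{X,T\}\gtrsim\max\{\varepsilon^{\kappa+2\eta},\,\varepsilon^2T\}.\tag{10}$$

*Proof.* Let $C_1$ be a large constant. Suppose first that $\lambda\le C_1\varepsilon^{-\eta_0}$. Proposition 3 and (4) give
$$\mathbb EX\gtrsim\varepsilon^\theta\lambda^{-d-1}\gtrsim\varepsilon^2.$$
Also $X\le C\varepsilon$ by A1. Since $\kappa\ge2$, both claims hold, with $T=C\varepsilon$.

We may thus assume $\lambda>C_1\varepsilon^{-\eta_0}$. By (4),
$$n\gtrsim C_1\varepsilon^{1-\eta_0/2}.\tag{11}$$
Errors of size $O(\varepsilon)$ are then negligible compared with $n$. So are errors that decay faster than every power of $\lambda$, written $O(\lambda^{-\infty})$.

**Step 1: Choosing a direction.** Split the multiplier of $\Delta_\lambda$ smoothly into $2d$ pieces, each supported in a half-space $\{\pm\omega_j>0\}$. One piece of $\Delta_\lambda\mu$ has $L^1$ norm at least $n/2d$. After permuting and reflecting coordinates, duality gives a function $h_0$ with
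$$\|\nabla^jh_0\|_\infty\lesssim\lambda^j,\qquad\Big|\int\overline{h_0}\,\mathrm d\mu\Big|\gtrsim n.$$
Its Fourier support lies in $\lambda\Gamma$, for a fixed compact set $\Gamma\subset\{\omega_d>0\}$. Fix a real $\chi\in C_c^\infty(\{\omega_d>0\})$ equal to 1 near $\Gamma$. Write $\Pi_\chi$ for the Fourier multiplier with symbol $\chi(\omega/\lambda)$.

**Step 2: Turning level sets into paraboloids.** Write $q=q_1+q_2$ in (2), where $q_1$ collects the monomials $1,x_i,x_i^2$ with $i<d$. For a large constant $\Lambda$, condition on $w$ and $q_2$ in the event
$$\|w\|_{\mathcal H}\le K,\qquad|q_2-\Lambda x_d|\le1,$$
which has positive probability. Fix $t\in[0,1]$. Let $v$ be $(w-t)/m+q_2-\Lambda x_d$ times a cut-off that equals 1 on $B$ and is supported in $2B$. Its $C^2$ norm is bounded independently of $\Lambda$. Hence
$$Y(x)=\big(x',\;x_d+v(x)/\Lambda\big)$$
is a diffeomorphism within $O(1/\Lambda)$ of the identity in $C^2$. The measure $\tilde\mu=Y\#\mu$ is supported in $2B$. Put
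$$F_s(z)=\tilde\mu\Big\{y:\;y_d+\sum_{i<d}\frac{(y_i-z_i)^2}{2s_i}\le z_d\Big\}.$$

If $q_1=\Lambda\big(\sum_{i<d}(x_i-z_i)^2/2s_i-z_d\big)$, then $\mu\{f\le t\}=F_s(z)$. This parametrisation of $q_1$ by $(z,s)$ is a diffeomorphism onto its image. So, for any fixed ball $B_1$, the law of $q_1$ dominates a multiple of the image of $\mathrm dz\,\mathrm ds$ on $B_1\times S$. For these parameters, $\|f\|_{\mathcal H}\lesssim1$. Since $\|f\|_{\mathcal H}X=\int|\mu\{f\le t\}|\,\mathrm dt$, we obtain for all $T\in(0,\infty]$,
$$\mathbb E\min\{X,T\}\gtrsim\inf_{w,q_2,t}\int_{B_1\times S}\min\{|F_s(z)|,T\}\,\mathrm dz\,\mathrm ds.\tag{12}$$
All bounds below are uniform in $w,q_2,t$.

**Step 3: Transferring the test function.** Let $\tilde h=h_0\circ Y^{-1}$. We claim that $\tilde h-\Pi_\chi\tilde h$ is $O(1)$-Lipschitz. Fix $y_0$, and let $Z_0$ be the affine approximation of $Y^{-1}$ at $y_0$. For large $\Lambda$, the operator $\Pi_\chi$ fixes $h_0\circ Z_0$. The remainder $R=\nabla\tilde h-\nabla(h_0\circ Z_0)$ satisfies
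$$|R(y)|\lesssim\lambda|y-y_0|+\lambda^2|y-y_0|^2.$$
The kernel of $\Pi_\chi$ is a Schwartz function at scale $1/\lambda$. Thus $(R-\Pi_\chi R)(y_0)=O(1)$, which proves the claim.

Replacing $\tilde h$ by $\Pi_\chi\tilde h$ therefore changes its integral against $\tilde\mu$ by $O(\varepsilon)$. Truncating $\tilde h$ to $h=\tilde h\mathbf 1_{3B}$ costs a further $O(\lambda^{-\infty})$. Hence
$$\Big|\int\overline{\Pi_\chi h}\,\mathrm d\tilde\mu\Big|\gtrsim n.\tag{13}$$

**Step 4: A lower bound in $L^{4/3}$.** Fix $R_0$ exceeding $\omega_d$ on the support of $\chi$. Define
$$\mathsf DF(z)=F\big(z',\,z_d+1/(R_0\lambda)\big)-F(z),\qquad V_s=\lambda^\kappa\,\mathsf D^dF_s.$$
Note that $|V_s|\lesssim\lambda^\kappa$. The function $F_s$ is the convolution of $\tilde\mu$ with the indicator of a solid paraboloid. So, on $\{\omega_d>0\}$,
$$\hat F_s(\omega)=\frac{a_s(\omega)}{i\omega_d}\,\hat{\tilde\mu}(\omega),\qquad a_s(\omega)=\prod_{j<d}\int_{\mathbb R}e^{-i(\omega_jx+\omega_dx^2/2s_j)}\,\mathrm dx.$$
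These are Fresnel integrals, and $|a_s(\omega)|^2=\prod_{j<d}(2\pi s_j/\omega_d)$.

Choose $\beta$ equal to 1 on a large enough interval. By non-stationary phase, the multiplier of $\mathcal A_s^\beta$ is then $a_s+O(\lambda^{-\infty})$ on $\lambda\operatorname{supp}\chi$. Define
$$b(\omega)=\frac{(2\pi)^{d-1}(e^{i\omega_d/R_0}-1)^d}{i\omega_d^d},\qquad\Phi_s=\frac{\lambda^{\kappa-1}}{s_1\cdots s_{d-1}}\,\mathcal A_s^\beta\,\Pi_{\chi/\bar b}\,h.$$
The function $b$ does not vanish on $\operatorname{supp}\chi$. Since $2\kappa-1=d$, Parseval's identity gives
$$\int V_s\overline{\Phi_s}\,\mathrm dz=\int\overline{\Pi_\chi h}\,\mathrm d\tilde\mu+O(\lambda^{-\infty}).$$
Outside a fixed ball $B_0$, the $L^1$ norm of $\Phi_s$ is $O(\lambda^{-\infty})$. Lemma 4 gives $\|\Phi\|_{L^4(\mathbb R^d\times S)}\lesssim\lambda^\eta$. Put $\Omega=B_0\times S$. By (13) and Hölder's inequality,
$$\|V\|_{L^{4/3}(\Omega)}\gtrsim n\lambda^{-\eta}.\tag{14}$$

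Each $\lambda^{-\kappa}V_s$ is a fixed linear combination of $d+1$ translates of $F_s$. With $B_1$ a large enough ball, (12) therefore becomes
$$\mathbb E\min\{X,T\}\gtrsim\lambda^{-\kappa}\inf_{w,q_2,t}\int_\Omega\min\{|V|,\lambda^\kappa T\}.\tag{15}$$
Take $T=\infty$ and use $|V|\gtrsim\lambda^{-\kappa/3}|V|^{4/3}$. Then (14) and Lemma 2 give
$$\mathbb EX\gtrsim(n\lambda^{-\kappa-\eta})^{4/3}\gtrsim\varepsilon^{4(\kappa+\eta)/3}.$$
This is the first claim.

**Step 5: An upper bound in $L^4$.** Now let $P,Q\in\mathcal P_A$, so that $\tilde\mu$ has a bounded density $g$. Choose $\beta_1$ equal to 1 on a sufficiently large interval. Then $\partial_dF_s=\mathcal A_s^{\beta_1}g$ on every line in direction $z_d$ that meets $B_0$.

Decompose $g$ dyadically in the frequency $\omega_d$. On the band $|\omega_d|\asymp\rho$, or $|\omega_d|\lesssim1$ when $\rho=1$, the operator $\mathsf D^d\partial_d^{-1}$ has $L^4$ norm $\lesssim\rho^{-1}\min\{1,\rho/\lambda\}^d$. Apply Lemma 4 to each band, and Minkowski's inequality to the lowest. Since $d>\kappa$,
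$$\|V\|_{L^4(\Omega)}\lesssim\lambda^\kappa\sum_\rho\rho^{-\kappa+\eta}\min\{1,\rho/\lambda\}^d\lesssim\lambda^\eta.\tag{16}$$

**Step 6: Truncation.** Put $\tau=C_2n^{-1/2}\lambda^{2\eta}$. By (16),
$$\int_{\Omega\cap\{|V|>\tau\}}|V|^{4/3}\lesssim\tau^{-8/3}\lambda^{4\eta}=C_2^{-8/3}(n\lambda^{-\eta})^{4/3}.$$
For a large constant $C_2$, this is at most half the lower bound that (14) gives for $\int_\Omega|V|^{4/3}$. Hence
$$\int_\Omega\min\{|V|,\tau\}\gtrsim\tau^{-1/3}(n\lambda^{-\eta})^{4/3}\gtrsim n^{3/2}\lambda^{-2\eta}.$$
With $T=\lambda^{-\kappa}\tau$, inequality (15) yields $\mathbb E\min\{X,T\}\gtrsim n^{3/2}\lambda^{-\kappa-2\eta}$.

By (4) and $3\theta/2\le\kappa$, this is $\gtrsim\varepsilon^{\kappa+2\eta}$. By (11) and $\lambda\lesssim1/\varepsilon$, its ratio to $T$ is
$$\gtrsim n^2\lambda^{-4\eta}\gtrsim\varepsilon^{2-\eta_0+4\eta}\gtrsim\varepsilon^2.$$
This proves (10). ∎

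### A.5 Proof of Theorems 1 and 3

Both $\mathrm{KQD}_p$ and $\mathrm{KQD}_{p,L}$ are nondecreasing in $p$. Part 1 of Theorem 1 follows from Propositions 2 and 3 and the last statement of Lemma 2. Parts 2 and 3 follow from Proposition 4 after renaming $\eta$, since $\kappa_p=\kappa$ for $p<2$.

For Theorem 3 it suffices to treat $\varepsilon=W_1(P,Q)$. Let $X_1,\dots,X_L$ be independent copies of $X$, and let $e=\mathbb E\min\{X,T\}$. By the multiplicative Chernoff bound and (10),
$$\Pr\Big(\frac1L\sum_l\min\{X_l,T\}\le\frac e2\Big)\le\exp\Big(-\frac{Le}{8T}\Big)\le\exp(-cL\varepsilon^2).$$
Outside this event, $\mathrm{KQD}_{1,L}(P,Q)\ge e/2\gtrsim\varepsilon^{\kappa+2\eta}$. ∎

### A.6 Proof of Theorem 2

By monotonicity in $p$, we may assume $p\ge2$. Let $P$ be uniform on $B$. Place $\asymp\varepsilon^{-d}$ disjoint grid cubes $R_i$ of side $\varepsilon$ in $\frac12B$, with centres $x_i$. Let $b_i$ be the copies, rescaled to $R_i$, of a nonzero $b\in C_c^\infty((0,1)^d)$ with $\int b=0$ and $|b|\le1/2$. For independent uniform signs $\sigma_i$, put
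$$Q=\Big(1+\sum_i\sigma_ib_i\Big)P.$$
Testing against $\varepsilon\sum_i\sigma_ib_i$ shows that $W_1(P,Q)\gtrsim\varepsilon$ for all signs.

Fix a slice $u$, so that $\|u\|_{C^2(2B)}\lesssim1$, and put $a_i=|\nabla u(x_i)|$. Call $R_i$ *critical* if $a_i\le C\varepsilon$, where $C$ is a large constant, and *regular* otherwise.

**Critical cubes.** On such a cube, $u$ oscillates by $O(\varepsilon^2)$. Undoing the perturbation there contributes $O(\varepsilon^{d+2p})$ to the $p$-th power transport cost of the slice. By (3), the expected number of critical cubes is $O(1)$. By the triangle inequality, it remains to treat the measure $Q'$ that is perturbed on regular cubes only.

**Regular cubes.** Let $F$ be the difference of the distribution functions of $u\#Q'$ and $u\#P$. By the coarea formula, both measures dominate $\frac12\varrho(t)\,\mathrm dt$, where
$$\varrho(t)=\frac1{|B|}\int_{B\cap\{u=t,\ \nabla u\neq0\}}|\nabla u|^{-1}\,\mathrm d\mathrm{Area}.$$
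The Benamou–Brenier inequality bounds $W_p^p$ by the $p$-kinetic energy of any solution of the continuity equation that joins the two measures (Ambrosio et al., 2008, Theorem 8.3.1). Their linear interpolation has flux $-F$, so
$$W_p^p(u\#P,u\#Q')\lesssim\int|F|^p\varrho^{1-p}\,\mathrm dt.\tag{17}$$

Let $I(t)$ index the regular cubes with $t\in u(R_i)$, and put $a(t)=\max_{i\in I(t)}a_i$. Only these cubes contribute to $F(t)$, each by $O(\varepsilon^d)$. Khintchine's inequality gives
$$\mathbb E_\sigma|F(t)|^p\lesssim\varepsilon^{dp}|I(t)|^{p/2}.$$

Let $i\in I(t)$, and take $x\in R_i$ with $u(x)=t$. For $\varepsilon\le r\le ca_i$, the gradient of $u$ on $B(x,r)$ is within $a_i/10$ of $\nabla u(x_i)$. The level set in this ball therefore has area $\gtrsim r^{d-1}$, and contributes $\gtrsim r^{d-1}/a_i$ to $\varrho(t)$. We use this first with $r=ca(t)$ for a single cube. We then use it with $r=\varepsilon$ for all cubes, whose balls have bounded overlap. This gives
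$$\varrho(t)\gtrsim a(t)^{d-2},\qquad\varrho(t)\gtrsim|I(t)|\,\varepsilon^{d-1}/a(t).$$
With $\zeta=(d-3)p/2\ge0$, it follows that
$$|I|^{p/2}\varrho^{1-p}=|I|\Big(\frac{|I|}\varrho\Big)^{p/2-1}\varrho^{-p/2}\lesssim\varepsilon^{(1-d)(p/2-1)}\sum_{i\in I(t)}a_i^{-1-\zeta}.$$
The interval $u(R_i)$ has length $O(\varepsilon a_i)$. So (17) yields
$$\mathbb E_\sigma W_p^p(u\#P,u\#Q')\lesssim\varepsilon^{p\kappa}\,\varepsilon^d\sum_{i\text{ regular}}a_i^{-\zeta}.$$

Averaging over $u$ with (3), we find a choice of signs for which
$$\mathrm{KQD}_p^p(P,Q)\lesssim\varepsilon^{2p+d}+\varepsilon^{p\kappa}\Big(1+\int_\varepsilon^1a^{d-1-\zeta}\,\mathrm da\Big).$$
Since $p\kappa+d-\zeta=2p+d$, the right side is $O(\varepsilon^{p\kappa_p})$. The exception is $\zeta=d$, where a logarithm appears. Multiplying $\varepsilon$ by a constant completes the proof. ∎

### A.7 Proof of Proposition 1

Let $P$ be uniform on $B$, and let $b\ge0$ be a bump function supported in $B$. For $\ell\le R\le1$ and a small constant $c$, let $Q-P$ have density
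$$c\,\ell\,\partial_d\big[b(x/R)\sin(x_d/\ell)\big].$$
Then $W_1(P,Q)\asymp\ell R^d$. The upper bound follows by integration by parts, and the lower bound by testing against $\ell\cos(x_d/\ell)$.

Suppose that $|\partial_iu|\ge a$ on $RB$, for some $i<d$ and $a\le1$. Suppose also that $u$ is linear, or that $a\ge R$ and each derivative of $u$ is bounded by a constant. The vector field $\partial_d-(\partial_du/\partial_iu)\,\partial_i$ annihilates $\varphi\circ u$ for every smooth $\varphi$, and acts on functions of $x_d$ as $\partial_d$. Integrating by parts $j'$ times along it, with $\varphi$ 1-Lipschitz, gives
$$W_1(u\#P,u\#Q)\le C_{j'}\big(\ell/(aR)\big)^{j'}.$$

For part 1, take $R=1$, $\ell=\varepsilon$ and $a=\varepsilon^{1-\eta/(d-1)}$, with $\eta$ small. The condition on $u$ fails with probability $O(a^{d-1})$.

For part 2, take $a=R=\varepsilon^{1/(d+3)}$ and $\ell=R^3$. Each derivative is uniformly bounded on the unit sphere of the Gaussian RKHS. The condition can therefore fail only if $|(\partial_1u,\dots,\partial_{d-1}u)(0)|\lesssim R$. By (3), this has probability $O(R^{d-1})$.

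In both cases, take $j'$ large. ∎

### A.8 Proof of Corollaries 1 and 2

**Corollary 1.** By the triangle inequality, $\mathrm{KQD}_{1,L}(P_N,Q_N)$ differs from $\mathrm{KQD}_{1,L}(P,Q)$ by at most
$$\mathrm{KQD}_{1,L}(P_N,P)+\mathrm{KQD}_{1,L}(Q_N,Q).$$
Condition on the slices. They are uniformly bounded, and an empirical distribution function has pointwise variance at most $1/4N$. So this sum has mean $O(N^{-1/2})$. Changing one observation moves it by $O(1/N)$. By McDiarmid's inequality, it is below the threshold with probability at least $1-\delta/2$. This gives the level.

Under the alternative, apply Theorem 3 with $\eta/2$ and $\delta/2$. With probability at least $1-\delta/2$, $\mathrm{KQD}_{1,L}(P,Q)$ exceeds twice the threshold. This gives the power. ∎

**Corollary 2, part 1.** Any $N$ balls of radius $cN^{-1/d}$ carry $P$-mass at most $1/2$, so $W_1(P_N,P)\gtrsim N^{-1/d}$. By convexity, $\mathbb EW_1(P_N,Q_N)\gtrsim N^{-1/d}$. The hypothesis forces $p>2$ and $\kappa_p=2+d/p$. Theorem 1 and Jensen's inequality give the stated lower bound. Letting $L\to\infty$ in (1) would bound the same quantity by $O(N^{-1/2})$, a contradiction.

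**Part 2.** Let $F$ be the distribution function of $u\#P$, and $\varrho$ the density of its absolutely continuous part. Bobkov and Ledoux (2019, Theorem 5.3) show that
$$\mathbb EW_p^p(u\#P_N,u\#P)\le\Big(\frac{5p}{\sqrt{N+2}}\Big)^pJ,\qquad J=\int_{\{0<F<1\}}\frac{(F(1-F))^{p/2}}{\varrho^{p-1}}\,\mathrm dt.$$
We have $|\nabla u|\lesssim1$. The coarea formula and the relative isoperimetric inequality in $B$ then give $\varrho\gtrsim\min\{F,1-F\}^{1-1/d}$ almost everywhere. Hence, uniformly in $u$,
$$J\lesssim\int_0^1\min\{\alpha,1-\alpha\}^{p/d-p/2}\,\mathrm d\alpha,$$
which is finite when $1/p+1/d>1/2$. The same holds for $Q$. By the triangle and Jensen inequalities, replacing $(P,Q)$ by $(P_N,Q_N)$ in $\mathrm{KQD}_{p,L}$ costs $O(N^{-1/2})$ in expectation.

It remains to compare $\mathrm{KQD}_{p,L}(P,Q)$ with $\mathrm{KQD}_p(P,Q)$. Both vanish if $P=Q$. Otherwise,
$$|\mathrm{KQD}_{p,L}-\mathrm{KQD}_p|\le\frac{|\mathrm{KQD}_{p,L}^p-\mathrm{KQD}_p^p|}{\mathrm{KQD}_p^{p-1}}.$$
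The numerator is the error of an average of $L$ bounded i.i.d. variables, so its mean is $O(L^{-1/2})$. ∎
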